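# Minimax accuracy for a Gaussian signal variance when only the symmetries of the noise are known

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shuffle estimator of Benjamini and Yu separates signal variance from correlated noise by using a symmetry of the noise. We ask how much accuracy a symmetry can provide, whatever the estimator. We assume Gaussian random effects of bounded variance. The noise is centered, has bounded variance, and has a law invariant under a finite group of permutations. It is otherwise arbitrary.

For every design and every group, we show that the minimax accuracy is determined, up to universal constants, by the least Fisher information over the noise class. We evaluate it by a finite matrix optimization, up to a factor $\sqrt{\log T}$ for $T$ measurements. For stationary time series, a Fourier $\ell^1$ norm of the pattern of repeats limits the accuracy, and every rate $T^{-\beta+o(1)}$ with $0\le\beta\le1/2$ occurs. On one design the shuffle estimator has error $T^{-1/2}$ under Gaussian noise with bounded spectrum, yet no estimator beats $(\log T)^{-3/2}$ under stationarity alone. On another, under cyclic stationarity, the minimax rate is $T^{-1/2}$, yet no unbiased quadratic estimator is uniformly consistent. The upper bounds are not constructive.

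*Key words and phrases:* explainable variance, Fisher information, fMRI, invariance, minimax, random effects, shuffle estimator.

## 1. Introduction

An encoding model predicts the activity that a stimulus evokes in the brain. Its score on validation data is limited both by the model and by the noise in the recording. To tell the two apart, neuroscientists repeat each stimulus and estimate the *explainable variance*, the share of the variance in the averaged responses that the stimuli account for.

The difficult part of this ratio is its numerator, the signal variance. Two responses may agree because the same image was shown, or because their noise terms are dependent. Some assumption on the noise is needed to separate these explanations. In functional MRI (fMRI) the dependence is strong and hard to model, so one would like to assume very little.

### Estimating signal variance from symmetry alone

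Common estimators rely on independent repetitions [Sahani and Linden (2003); see Lage-Castellanos et al. (2019) for fMRI]. Maier et al. (2026) analyze four of them, assuming independent trials and summable autocovariances. Likelihood methods give confidence intervals under a Gaussian covariance model [Zhang, Ekvall and Molstad (2024)].

Benjamini and Yu (2013) observed that a symmetry can replace a model. A permutation that preserves the noise covariance but mixes the images yields an unbiased estimator. They proved consistency when the dependence decays. They left open the variance of the estimator, the choice of permutation and the best use of several permutations. Behind these questions is a more basic one: given the design and all the symmetries of the noise, how accurately can the signal variance be known?

We answer this question for Gaussian random effects. The noise has bounded variance and a law invariant under a given finite group. We assume no decay of dependence and no higher moments. Theorem 1 gives the minimax accuracy for every design and every group, up to a factor $\sqrt{\log T}$, as the value of a matrix optimization. Theorem 2 characterizes it up to universal constants by a least Fisher information, and also covers ordinary stationary time series. Our model is contained in that of Benjamini and Yu, so the lower bounds apply to their setting too.

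Invariance has been studied mainly as a basis for tests [Toulis (2019), Dobriban (2022)]. Least Fisher information goes back to Huber (1964), for location estimation from large independent samples. Two-point bounds are known to be tight for affine functionals in several convex models [Donoho and Liu (1991), Juditsky and Nemirovski (2009), Polyanskiy and Wu (2019)]. Here there is a single dependent vector, the model is not convex, and the least information must itself be evaluated. We know of no earlier minimax theory for this problem.

Section 2 sets out the model and Section 3 states the general results. Section 4 applies them to time series, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2. Preliminaries

### 2.1. A probability model

There are $T\ge2$ time slots and $m$ images, each shown $n$ times. The design $X\in\{0,1\}^{T\times m}$ is fixed. Each row has at most one nonzero entry, and a zero row is a *rest slot*. We observe
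$$Y=XA+\varepsilon,\qquad A\sim N(0,\sigma_A^2I_m),$$
with $\varepsilon$ independent of $A$. The averaging matrix $B=XX'/n$ is a projection of rank $m$. Put $\theta=n\sigma_A^2$. If $\varepsilon$ has law $\nu$, then $Y$ has law
$$\mathbb P_{\theta,\nu}=N(0,\theta B)*\nu .$$

The noise class $\mathcal N$ consists of all centered laws with finite variance of one of two kinds.

1. *Invariant noise.* $P\varepsilon$ has the law of $\varepsilon$ for every $P$ in a given group $\mathcal G$ of permutation matrices. Examples are reversal, cyclic shifts, and permutations within or between sessions.
2. *Stationary noise.* $\varepsilon$ is a segment of a strictly stationary sequence.

Both classes contain white Gaussian noise and are closed under scaling, finite mixtures and convolution. Write $v(\nu)=\operatorname{tr}\operatorname{cov}(\nu)/T$.

We use $\langle K,Q\rangle=\operatorname{tr}(KQ)$ for symmetric matrices, $\|\cdot\|_F$ for the Frobenius norm, and $K^P=PKP'$. The letters $c$ and $C$ denote positive universal constants.

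### 2.2. Shuffle estimators

The *mixing coefficient* of $P$ is $\alpha(P)=\langle B,B^P\rangle/m$. Benjamini and Yu use the centered version $(m\alpha-1)/(m-1)$. For $\alpha(P)<1$, their estimator is
$$\hat\theta_P=\frac{Y'(B-P'BP)Y}{m(1-\alpha(P))}.$$

### 2.3. Minimax accuracy

**Definition 1.** For $0<\gamma\le1/4$, let $R_\gamma$ be the infimum of all $r$ for which some possibly randomized estimator satisfies
$$\mathbb P_{\theta,\nu}(|\hat\theta-\theta|>r)\le\gamma\qquad\text{for all }\theta\in[0,1]\text{ and }\nu\in\mathcal N\text{ with }v(\nu)\le1 .$$

Thus $R_\gamma$ is the half-width of the best fixed-width confidence interval. Any larger fixed bound on $\theta$ changes only the constants. Dividing the interval by $n\,\mathrm{MS}_{\mathrm{bet}}$, where $\mathrm{MS}_{\mathrm{bet}}$ is the observed variance of the image averages, gives an interval for $\sigma_A^2/\mathrm{MS}_{\mathrm{bet}}$. This is the explainable variance with its denominator observed.

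## 3. The accuracy that a symmetry allows

### 3.1. A matrix formula

Invariant noise can be Gaussian given a random covariance matrix whose *law* is invariant. A realized covariance need not be invariant, and it may lean toward $B$. The following definition measures how much of $B$ can be hidden in this way.

**Definition 2.** A finite family $(M_i)$ of symmetric matrices is *admissible* if $\sum_iM_i^2\preceq I$ and the law of $M=\sum_iz_iM_i$, with $z_i$ independent standard normal, is invariant under $M\mapsto M^P$ for all $P\in\mathcal G$. For symmetric $K$, put
$$\|K\|_{\mathcal G}^2=\min\Big\{\|K_0\|_F^2+\sum_iw_i^2:\ K=K_0+\sum_iw_iM_i,\ (M_i)\text{ admissible}\Big\}.$$
Finally, let
$$\Lambda=\inf\big\{\|\Sigma^{-1/2}B\Sigma^{-1/2}\|_{\mathcal G}:\ \Sigma\succ0,\ \Sigma^P=\Sigma\text{ for all }P\in\mathcal G,\ \operatorname{tr}\Sigma\le T\big\}.$$

A family enters only through the operator $\mathcal C=\sum_iM_i\otimes M_i$ on symmetric matrices. Admissible operators form a compact set defined by linear matrix inequalities, and
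$$\|K\|_{\mathcal G}^2=\min_{\mathcal C}\langle K,(\mathrm{Id}+\mathcal C)^{-1}K\rangle .\tag{3.1}$$
This is a semidefinite program. Its objective is jointly convex in $(K,\mathcal C)$, so $\|\cdot\|_{\mathcal G}$ is a norm. The unit ball is a union of ellipsoids, so the dual norm is given by
$$\|Q\|_*^2=\|Q\|_F^2+\max_{\mathcal C}\langle Q,\mathcal CQ\rangle .\tag{3.2}$$

**Theorem 1.** *Under the model of Section 2.1 with invariant noise, for every design, every group and $0<\gamma\le1/4$,*
$$c\min\Big\{1,\frac1{\gamma\Lambda\sqrt{\log T}}\Big\}\le R_\gamma\le C\min\Big\{1,\frac1{\gamma\Lambda}\Big\}.$$

### 3.2. Least Fisher information

Call $\nu$ *regular* if it is the convolution of a compactly supported member of $\mathcal N$ with a nondegenerate Gaussian member of $\mathcal N$. We identify such a law with its density. Let $D=\frac12\sum_{s,t}B_{st}\partial_s\partial_t$. The score for $\theta$ at zero is $D\nu/\nu$, and we set
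$$\mathcal I(\nu)=\int\frac{(D\nu)^2}{\nu},\qquad\lambda=\inf\{\mathcal I(\nu)^{1/2}:\ \nu\text{ regular},\ v(\nu)\le1\}.$$

**Theorem 2.** *Under the model of Section 2.1, with invariant or stationary noise, for every design and $0<\gamma\le1/4$,*
$$c\min\Big\{1,\frac1{\gamma\lambda}\Big\}\le R_\gamma\le C\min\Big\{1,\frac1{\gamma\lambda}\Big\}.$$

**Remarks.**

1. The lower bound uses a single noise law, which may be revealed to the statistician. So not knowing the noise law costs only a constant factor relative to the hardest known law.
2. Suppose that $v(\nu)\le1$ is replaced by $\operatorname{cov}(\nu)\preceq I$. Theorem 2 holds with the same proof, taking $v$ to be the largest eigenvalue. Lemmas 4 and 5 below, with $\Sigma=I$, then give Theorem 1 with $\|B\|_{\mathcal G}$ in place of $\Lambda$.
3. The proofs of both theorems use only $0\preceq B\preceq I$. They apply to any single Gaussian variance component.

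### 3.3. An effective number of images

The mixing coefficients give a simpler summary. Let $a_1,a_2,\dots$ be the eigenvalues of the matrix $\big(\alpha(P^{-1}\tilde P)/|\mathcal G|\big)_{P,\tilde P\in\mathcal G}$. They are nonnegative and sum to one. Define
$$m_{\mathrm{eff}}=m\cdot\min\Big\{\sum_i\frac{a_i}{1+c_i}:\ c_i\ge0,\ \sum_ic_i\le T\Big\}\le m .$$

**Corollary 1.** *For invariant noise, $R_\gamma\ge c\min\{1,\gamma^{-1}(m_{\mathrm{eff}}\log T)^{-1/2}\}$. Over invariant noise with $\operatorname{cov}(\nu)\preceq I$, the accuracy $C\gamma^{-1}m_{\mathrm{eff}}^{-1/2}$ is attained.*

If the shuffled matrices $B^P$ span a space of dimension $d$, then $m_{\mathrm{eff}}\le dm/T\le d/n$. For example, suppose that we assume only that $b$ sessions are exchangeable, and that each image is confined to one session. Then $m_{\mathrm{eff}}\le b^2/n$, however long the sessions are.

## 4. Time series

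Identify the slots with $\mathbb Z_T$. Let $\chi_d(t)=1$ if slots $t$ and $t+d$ show the same image, and $\chi_d(t)=0$ otherwise. Write
$$\hat\chi(\xi)=\frac1T\sum_t\chi(t)e^{-2\pi i\xi t/T},\qquad\|\chi\|_A=\sum_\xi|\hat\chi(\xi)|,\qquad W=\sum_{\xi\in\mathbb Z_T}\Big(\sum_{d\in\mathbb Z_T}|\hat\chi_d(\xi)|^2\Big)^{1/2}.$$
Let $L$ be the number of lags $d$ with $\chi_d\ne0$. Let $R^{\mathrm{stat}}_\gamma$ and $R^{\mathrm{cyc}}_\gamma$ denote the accuracy for stationary noise and for noise invariant under cyclic shifts.

**Corollary 2.**

(a) *For every design, $R_\gamma^{\mathrm{stat}}\ge R_\gamma^{\mathrm{cyc}}\ge c\min\{1,n/(\gamma W\sqrt{\log T})\}$.*

(b) *If there are no rest slots, then $R_\gamma^{\mathrm{stat}}\le CnL\log T/(\gamma W)$.*

(c) *If the first $k\ge1$ and the last $k$ slots are rest slots, then $R_\gamma^{\mathrm{stat}}\le C(T/k)R_\gamma^{\mathrm{cyc}}$.*

By (a) and (c), Theorem 1 extends to stationary noise whenever a fixed fraction of rest is recorded at each end.

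### 4.1. Two local orders

Let $n=2$ and $T=4k$. Block $j$ consists of four slots and shows two new images, in the order AABB if $u_j=0$ and ABAB if $u_j=1$. Then $L\le5$. Each nonzero $\chi_d$ with $d\ne0$ is a sum of two translates of $u$ or of $1-u$, placed on the multiples of four. Hence $W\asymp1+\|u\|_A$, with the norm taken on $\mathbb Z_k$.

*One switch.* Let $u$ be $0$ on the first half and $1$ on the second. Reversal has $\alpha=1/2$. Its shuffle estimator is unbiased, and has variance $O(1/T)$ for stationary Gaussian noise with bounded spectral density. But $\|u\|_A\asymp\log T$, so
$$R_\gamma^{\mathrm{stat}}\ge c(\log T)^{-3/2}.$$

*A repeated word.* Let $2u-1$ be a Rudin–Shapiro word of length $k'$, a power of two, repeated $k/k'$ times. It has at most $k'$ nonzero Fourier coefficients, each of modulus at most $\sqrt{2/k'}$ [Rudin (1959)]. Parseval's identity gives $W\asymp\sqrt{k'}$. For fixed $\gamma$ and $k'=T^{2\beta+o(1)}$, parts (a) and (b) give
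$$R_\gamma^{\mathrm{stat}}=T^{-\beta+o(1)},\qquad0\le\beta\le1/2 .$$
Up to logarithms, reusing the same schedule with new images adds no worst-case accuracy.

### 4.2. A design on which shuffling fails

Show $T/2$ images, and then show them again in reverse order.

**Corollary 3.** *For this design with even $T\ge4$, $R_\gamma^{\mathrm{cyc}}\asymp\min\{1,1/(\gamma\sqrt T)\}$. However, let $Y'QY$ be any quadratic estimator that is unbiased under cyclically invariant noise. Then for some such noise with unit variance, $\mathbb P_{0,\nu}(Y'QY\ge1)\ge1/3$.*

In particular, no weighted average of shuffle estimators is optimal for all designs.

## 5. Discussion

For Gaussian effects, we have determined how much a finite group of noise symmetries reveals about the signal variance. A small mixing coefficient for one permutation does not ensure accuracy. The whole family of shuffled designs must be rich, and $m_{\mathrm{eff}}$ and $W$ allow this to be checked before any data are collected.

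Several questions remain open. Our estimator comes from a minimax theorem, and we give no efficient algorithm for it. The upper bounds use normality of the effects. We do not determine whether the factor $\sqrt{\log T}$ in Theorem 1 is needed. Finally, for stationary noise with many lags and no rest periods, Theorem 2 is sharp but our explicit bounds need not match.

## Appendix: Proofs

### A.1. Elementary facts

Write $\|\cdot\|_1$ for the total mass of a signed measure, so that total variation distance is half of this norm. A regular density $p$ has Gaussian tails, $\nabla\log p$ grows at most linearly, and the higher derivatives of $\log p$ are bounded. This justifies the differentiations and integrations by parts below. For regular $\nu$ we use three facts.

- **(F1)** $\frac{d}{d\theta}\mathbb P_{\theta,\nu}=N(0,\theta B)*D\nu$, and $\|D\nu\|_1\le\mathcal I(\nu)^{1/2}$.
- **(F2)** The score of $\nu*\mu$ is the conditional expectation of the score of $\nu$ given the sum. Hence $\mathcal I(\nu*\mu)\le\mathcal I(\nu)$.
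- **(F3)** Multiplying the noise by $\sqrt a$ divides $\mathcal I^{1/2}$ by $a$. Hence $\mathcal I(\nu)^{1/2}\ge\lambda/v(\nu)$.

**Lemma 1.** *Let $\nu\in\mathcal N$ with $v(\nu)\le1$. Suppose that $\mathbb P_{\theta,\nu}$ is within total variation distance $1/4$ of $\nu$ for $0\le\theta\le\theta_0$. Then $R_\gamma\ge\frac12\min\{1,\theta_0/(4\gamma)\}$.*

*Proof.* Put $a=4\gamma$ and $\theta_1=\min\{1,\theta_0/a\}$. Let the noise be $a^{-1/2}$ times a draw from $\nu$ with probability $a$, and zero otherwise. It has the same covariance as $\nu$. On the first branch, $\sqrt aY$ has law $\mathbb P_{a\theta,\nu}$. So the laws of $Y$ at $0$ and at $\theta_1$ share mass at least $3a/4=3\gamma$. For $r<\theta_1/2$, the two error probabilities therefore sum to more than $2\gamma$. ∎

### A.2. Proof of Theorem 2

The lower bound follows from (F1) and Lemma 1 with $\theta_0=\frac12\mathcal I(\nu)^{-1/2}$. The upper bound is trivial if $\gamma\lambda\le1$. For the rest of this subsection assume $\lambda\ge1$, and fix a regular $\nu$ with $v(\nu)\le1$ and $\mathcal I(\nu)^{1/2}\le2\lambda$.

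We first show that scores are large in $L^1$, and not only in $L^2$.

**Lemma 2.** *There is a universal $c_0\in(0,1)$ such that $\|D(\mu*N(0,I))\|_1\ge c_0\lambda$ for all $\mu\in\mathcal N$ with $v(\mu)\le5$.*

*Proof.* Clipping the coordinates, recentering and rescaling approximates $\mu$ weakly by compactly supported members of $\mathcal N$ with $v\le5$. The left side is continuous under this approximation, so we may assume compact support.

For $\tau\in[1,2]$, let
$$p=\mu*\nu*\nu*N(0,\tau I),\qquad S=Dp/p,\qquad U=D^2p/p .$$
Expectations are under $p$, which is regular with $v(p)\le9$. By (F2) and (F3), $\lambda/9\le(\mathbb ES^2)^{1/2}\le2\lambda$. Applying one $D$ to each factor $\nu$ shows that $U$ is a conditional expectation of a product of two independent scores. Hence $(\mathbb EU^2)^{1/2}\le4\lambda^2$.

Both $p$ and $Dp$ solve the heat equation in $\tau$, so $\frac d{d\tau}\mathbb ES^2=-\mathbb E|\nabla S|^2$. We may therefore fix $\tau$ with $\mathbb E|\nabla S|^2\le4\lambda^2$.

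For smooth $f$, the product and chain rules give
$$\frac{D(f(S)p)}p=f(S)S+f'(S)(U-S^2)+\tfrac12f''(S)\,(\nabla S)'B\,\nabla S .$$
Take $f(x)=x\sqrt{x^2+\eta}$, for which $|f''|\le2$. The left side has mean zero. Letting $\eta\to0$ yields
$$\mathbb E|S|^3\le2\mathbb E|SU|+\mathbb E|\nabla S|^2\le20\lambda^3 .$$
By Cauchy–Schwarz, $\mathbb E|S|\ge(\mathbb ES^2)^2/\mathbb E|S|^3\ge\lambda/(20\cdot9^4)$. Finally, $\mathbb E|S|=\|Dp\|_1\le\|D(\mu*N(0,I))\|_1$. ∎

Next we show that two explanations of the same data rarely have very different signal variances.

**Lemma 3.** *Let $(\theta,\varepsilon,Z)$ and $(\tilde\theta,\tilde\varepsilon,\tilde Z)$ be identically distributed triples on one probability space, with*
$$\varepsilon+\sqrt\theta B^{1/2}Z=\tilde\varepsilon+\sqrt{\tilde\theta}B^{1/2}\tilde Z .$$
*Suppose that $\theta\in h\mathbb Z\cap[0,1]$, that $Z\sim N(0,I)$ is independent of $(\theta,\varepsilon)$, and that the law of $\varepsilon$ is in $\mathcal N$ with $v\le2$. Let $\delta\ge h$. If the event $\mathcal E=\{\delta<\theta-\tilde\theta\le2\delta\}$ has probability $a>0$, then*
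$$\delta\lambda\le C\{1/a+\log(2\delta/h)\}.$$

*Proof.* We may assume $\delta\lambda\ge1$. Put $\eta=c_0/16$, $s=\eta/(\delta\lambda)\le1/2$ and $u=s(\theta-\tilde\theta)$. On $\mathcal E$ we have $\eta/\lambda<u\le2\eta/\lambda$. Write $\mathbb E_{\mathcal E}$ for expectation given $\mathcal E$.

*Step 1: cancel the smaller signal.* The hypothesis gives an identity between Gaussian mixtures,
$$\mathbb E_{\mathcal E}N\big(\sqrt s\,\varepsilon+\sqrt{s\theta}B^{1/2}Z,\ I-s\tilde\theta B\big)=\mathbb E_{\mathcal E}N\big(\sqrt s\,\tilde\varepsilon+\sqrt{s\tilde\theta}B^{1/2}\tilde Z,\ I-s\tilde\theta B\big).$$
Let $J=(\theta-\tilde\theta)1_{\mathcal E}$. It takes at most $N_0=2\delta/h$ values on $\mathcal E$. Put $\pi_j=\mathbb P(J=j\mid\theta,\varepsilon)$. Given $(\theta,\varepsilon,J)$, the law of $Z$ has density at most $1/\pi_J$ with respect to $N(0,I)$. Its Kullback–Leibler divergence is thus at most $\log(1/\pi_J)$, and by Jensen's inequality
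$$\mathbb E_{\mathcal E}\log(1/\pi_J)\le\log(N_0/a).$$

The inequality of Talagrand (1996) states that a law at divergence $\kappa$ from $N(0,I)$ can be coupled to $N(0,I)$ with mean squared distance at most $2\kappa$. Also, $\|N(x,V)-N(y,V)\|_1\le\sqrt2\,|x-y|$ when $V\succeq I/2$. On $\mathcal E$, the pair $(\theta,J)$ determines $\tilde\theta$. So replacing $Z$ by an independent standard Gaussian changes the left mixture by at most $2\sqrt{s\log(N_0/a)}$. The same argument applies on the right, conditioning on $(\tilde\theta,\tilde\varepsilon,J)$. Therefore
$$\big\|\mathbb E_{\mathcal E}N(\sqrt s\,\varepsilon,I+uB)-\mathbb E_{\mathcal E}N(\sqrt s\,\tilde\varepsilon,I)\big\|_1\le4\sqrt{s\log(N_0/a)} .\tag{A.1}$$

*Step 2: linearize.* Let $q=N(0,I)*\nu*\nu$. Then $\|Dq\|_1\le2\lambda$ and $\|D^2q\|_1\le4\lambda^2$. By Taylor's formula, on $\mathcal E$,
$$\|N(0,uB)*q-q-uDq\|_1\le8\eta^2 .$$
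Let $\rho\in\mathcal N$ be the common unconditional law of $\sqrt s\,\varepsilon$ and $\sqrt s\,\tilde\varepsilon$. Write their laws given $\mathcal E$ as $f_1\rho$ and $f_0\rho$. Write the measure $\mathbb E_{\mathcal E}[u\,1\{\sqrt s\,\varepsilon\in\cdot\}]$ as $f_2\rho$. In $L^2(\rho)$, the functions $f_0$ and $f_1$ have norm at most $a^{-1/2}$, and $f_2$ has norm at most $2\eta a^{-1/2}/\lambda$. Convolving (A.1) with $\nu*\nu$ gives
$$\|((f_1-f_0)\rho)*q+(f_2\rho)*Dq\|_1\le4\sqrt{s\log(N_0/a)}+8\eta^2 .\tag{A.2}$$

*Step 3: remove the conditioning.* Let $x_1,\dots,x_k$ be independent with law $\rho$. By symmetry, the density of $(f\rho)*\rho^{*(k-1)}$ with respect to $\rho^{*k}$ is $\mathbb E[k^{-1}\sum_if(x_i)\mid\sum_ix_i]$. Hence
$$\Big\|(f\rho)*\rho^{*(k-1)}-\Big(\int f\,d\rho\Big)\rho^{*k}\Big\|_1\le\|f\|_{L^2(\rho)}/\sqrt k .$$
Take $k=\lceil1/s\rceil$ and convolve (A.2) with $\rho^{*(k-1)}$. This gives
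$$(\mathbb E_{\mathcal E}u)\,\|D(\rho^{*k}*q)\|_1\le4\sqrt{s\log(N_0/a)}+8\eta^2+(2+4\eta)\sqrt{s/a}.$$
Since $v(\rho^{*k}*\nu*\nu)\le2sk+2\le5$, Lemma 2 bounds the left side below by $c_0\eta=16\eta^2$. Thus $1/s\le C(1/a+\log N_0)$, which is the claim. ∎

*Completion of the proof.* Put $h=\gamma/(2\lambda)$ and $r=C_1/(\gamma\lambda)$, where $C_1$ is a large universal constant. The statistician adds to $Y$ an independent draw from $\nu$. By (F1), rounding $\theta$ down to $h\mathbb Z$ then changes all probabilities by at most $\gamma/2$. So it suffices to achieve error probability $\gamma/2$ at radius $r$ for $\theta$ on the grid.

The augmented observations have Lebesgue densities. Randomized rules with values in the grid form a convex weak\*-compact set, on which each error probability is affine and continuous. By the minimax theorem [Fan (1953)], it suffices to bound the Bayes error by $\gamma/2$ for every finitely supported prior on $\theta$ and the noise law.

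Fix such a prior and generate $(\theta,\varepsilon,Z)$, with the added noise included in $\varepsilon$. Draw $(\tilde\theta,\tilde\varepsilon,\tilde Z)$ independently from the posterior given the observation. The two triples are exchangeable and satisfy the hypotheses of Lemma 3. Let $a_j$ be the probability in that lemma for $\delta=2^jr$, and let $x_j=2^jC_1/\gamma$. Since $2\delta/h\le4x_j^2$, we have
$$x_j\le C\{1/a_j+\log(4x_j^2)\}$$
whenever $a_j>0$. For $C_1$ large, this gives $a_j\le2C/x_j$. The estimator $\tilde\theta$ therefore has Bayes error
$$2\sum_{j\ge0}a_j\le8C\gamma/C_1\le\gamma/2 .$$
Hence $R_\gamma\le r+h$. ∎

### A.3. Proof of Theorem 1

Let $\Sigma\succ0$ be invariant, and put $K=\Sigma^{-1/2}B\Sigma^{-1/2}$.

**Lemma 4.** *If $\nu$ is regular and invariant with $\operatorname{cov}(\nu)\preceq\Sigma$, then $\|K\|_{\mathcal G}\le60\,\mathcal I(\nu)^{1/2}$.*

Step 2 below is the covariance bound of stochastic localization [Eldan (2020), El Alaoui and Montanari (2022)]. The derivative of Fisher information used there goes back to McKean (1966).

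*Proof.* Let $x=\Sigma^{-1/2}\varepsilon$, and let $p$ be the density of $y=x+N(0,\tau I)$. It is invariant. Put $g=\nabla\log p$ and $H=\nabla^2\log p$. For symmetric $Q$, put
$$\zeta_Q=\langle Q,\nabla^2p\rangle/p=g'Qg+\langle Q,H\rangle .$$
By a change of variables and (F2), $\mathbb E\zeta_K^2\le4\mathcal I(\nu)$.

*Step 1: two identities.* Integration by parts gives $\mathbb E[\zeta_Kf]=-\mathbb E[g'K\nabla f]$. Take $f=g'Qg$. Then take $f=\zeta_Q$, and integrate the third-derivative term by parts once more. We obtain $\mathbb E[\zeta_K\,g'Qg]=-2\mathbb E[g'KHQg]$ and
$$\mathbb E[\zeta_K\zeta_Q]=\mathbb E\operatorname{tr}(KHQH)-\mathbb E[g'KHQg].\tag{A.3}$$
Since $2\zeta_Q-g'Qg=\zeta_Q+\langle Q,H\rangle$, it follows that
$$\mathbb E[\zeta_K(\zeta_Q+\langle Q,H\rangle)]=2\,\mathbb E\operatorname{tr}(KHQH).\tag{A.4}$$
Both identities hold for arbitrary symmetric $K$ and $Q$.

*Step 2: conditional covariances are small.* Let $J=\mathbb E[gg']=-\mathbb EH$. We have $\partial_\tau p=p\zeta_I/2$ and $\partial_\tau g=\nabla\zeta_I/2$. So, by (A.4),
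$$\frac d{d\tau}\langle Q,J\rangle=\tfrac12\mathbb E[\zeta_I\,g'Qg]-\mathbb E[\zeta_I\zeta_Q]=-\langle Q,\mathbb EH^2\rangle .$$
Let $\Gamma=I+\tau H$. Differentiating the Gaussian kernel shows that $\Gamma=\operatorname{cov}(x\mid y)/\tau\succeq0$. Thus
$$0\preceq\tau\mathbb E\Gamma\preceq\operatorname{cov}(x)\preceq I,\qquad\frac d{d\tau}(\tau\mathbb E\Gamma)=\frac d{d\tau}(\tau I-\tau^2J)=\mathbb E\Gamma^2 .$$
From now on $\tau$ is uniform on $[6,12]$, and $\mathbb E$ includes the average over $\tau$. Then
$$\mathbb E\Gamma\preceq I/6,\qquad\mathbb E\Gamma^2\preceq I/6,\qquad\mathbb E(\tau H)^2\preceq2I .\tag{A.5}$$

*Step 3: a test function.* We have $-\tau H\preceq I$ and $\tau J\preceq I$. So (A.3) and (A.5) give
$$\mathbb E(\tau\zeta_Q)^2\le\mathbb E\|\tau QH\|_F^2+\mathbb E[\tau|Qg|^2]\le3\|Q\|_F^2 .$$
The random matrix $M=\tau H/\sqrt2$ has an invariant law, and $\mathbb EM^2\preceq I$. The spectral decomposition of $\mathbb E[M\otimes M]$ therefore gives an admissible family. Hence $\mathbb E\langle Q,\tau H\rangle^2\le2\max_{\mathcal C}\langle Q,\mathcal CQ\rangle$.

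By (3.2), the function $\tau^2(\zeta_Q+\langle Q,H\rangle)$ has $L^2$ norm at most $12\sqrt5\,\|Q\|_*\le30\|Q\|_*$. Multiply (A.4) by $\tau^2$, average over $\tau$, and apply Cauchy–Schwarz. Since $Q$ is arbitrary, duality gives
$$\big\|\mathbb E[(I-\Gamma)K(I-\Gamma)]\big\|_{\mathcal G}\le30\,\mathcal I(\nu)^{1/2}.\tag{A.6}$$

*Step 4: remove $\Gamma$.* Suppose that a linear map $\Phi$ on symmetric matrices commutes with every map $M\mapsto M^P$. Suppose also that $\|\Phi(M)\|_F\le\kappa\|M\|_F$, and that $\sum_i\Phi(M_i)^2\preceq\kappa^2I$ whenever $\sum_iM_i^2\preceq I$. Then $\Phi/\kappa$ preserves admissibility, so $\|\Phi(K)\|_{\mathcal G}\le\kappa\|K\|_{\mathcal G}$.

Put $\bar\Gamma=\mathbb E\Gamma$, $\Phi_1(M)=\bar\Gamma M+M\bar\Gamma$ and $\Phi_2(M)=\mathbb E[\Gamma M\Gamma]$. Both maps commute with the group, because $\Gamma$ has an invariant law. Moreover,
$$\Phi_1(M)^2\preceq2\bar\Gamma M^2\bar\Gamma+2M\bar\Gamma^2M,\qquad\Phi_2(M)^2\preceq\tfrac16\mathbb E[\Gamma M^2\Gamma].$$
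The second inequality follows from $(z'\Phi_2(M)w)^2\le\mathbb E|\Gamma z|^2\,\mathbb E|M\Gamma w|^2$. Sum these inequalities over a family, or take traces, and use (A.5). This verifies the conditions with $\kappa=1/3$ for $\Phi_1$ and $\kappa=1/6$ for $\Phi_2$.

The matrix in (A.6) is $K-\Phi_1(K)+\Phi_2(K)$. Its norm is therefore at least $\|K\|_{\mathcal G}/2$. ∎

**Lemma 5.** *Let $\ell=\sqrt{2\log(200T)}$. There is a centered invariant law $\nu$ with covariance $\Sigma$ such that $\mathbb P_{\theta,\nu}$ is within total variation distance $1/4$ of $\nu$ for $0\le\theta\le1/(10\ell\|K\|_{\mathcal G})$.*

*Proof.* Put $\kappa=\|K\|_{\mathcal G}$, and take an optimal decomposition $K=K_0+\sum_iw_iM_i$. Let $M(z)=\sum_iz_iM_i$ with $z$ standard Gaussian. When $\sum_iM_i^2\preceq I$, the matrix Gaussian series inequality [Tropp (2012)] states that
$$\mathbb P(\|M(z)\|_{\mathrm{op}}>\ell)\le2Te^{-\ell^2/2}=0.01 .$$
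Given $z$, let $\Sigma^{-1/2}\varepsilon$ be centered Gaussian. Its covariance is $I+M(z)/(2\ell)$ if $\|M(z)\|_{\mathrm{op}}\le\ell$, and $I$ otherwise. The law of $\varepsilon$ is invariant. By the symmetry $z\mapsto-z$, its covariance is $\Sigma$.

When $\|M(z)\|_{\mathrm{op}}\le\ell$, the conditional covariance of $\Sigma^{-1/2}Y$ is
$$I+M(z+2\ell\theta w)/(2\ell)+\theta K_0 .$$
Couple $z+2\ell\theta w$ with a standard Gaussian $\tilde z$ so that they differ with probability at most $\ell\theta\kappa\le0.1$. Use $\tilde z$ to generate the observation with no signal.

Outside an event of probability $0.12$, the two conditional covariances are $V$ and $V+\theta K_0$, with $V\succeq I/2$. Since $\|\theta V^{-1/2}K_0V^{-1/2}\|_F\le2\theta\kappa\le1/5$, the two Gaussian laws have divergence at most $2\theta^2\kappa^2$. By Pinsker's inequality, their distance is at most $\theta\kappa\le0.1$. The total is less than $1/4$. ∎

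Lemma 4 with $\Sigma=\operatorname{cov}(\nu)$ gives $\lambda\ge\Lambda/60$, so Theorem 2 gives the upper bound in Theorem 1. Lemmas 5 and 1, optimized over $\Sigma$, give the lower bound. ∎

### A.4. Proofs of the corollaries

*Proof of Corollary 1.* For symmetric $K$, let the operator $\mathcal S=|\mathcal G|^{-1}\sum_PK^P\otimes K^P$ have eigenvalues $s_i$ and orthonormal eigenvectors $F_i$. Put
$$e(K)^2=\min\Big\{\sum_i\frac{s_i}{1+c_i}:\ c_i\ge0,\ \sum_ic_i\le T\Big\}.$$
The nonzero eigenvalues of $\mathcal S$ are those of the normalized Gram matrix of the $K^P$. So $e(B)^2=m_{\mathrm{eff}}$.

An admissible $\mathcal C$ commutes with the group and has trace at most $T$. Therefore
$$\langle K,(\mathrm{Id}+\mathcal C)^{-1}K\rangle=\operatorname{tr}[\mathcal S(\mathrm{Id}+\mathcal C)^{-1}]\ge\sum_i\frac{s_i}{1+\langle F_i,\mathcal CF_i\rangle},$$
and (3.1) gives
$$\|K\|_{\mathcal G}\ge e(K).\tag{A.7}$$
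With Remark 2, this proves the second assertion.

For the first, take $K=B$ and the optimal $c_i$. They vanish when $s_i=0$, and by strict convexity they agree on equal eigenvalues. So $\mathcal C_0=\sum_ic_iF_i\otimes F_i$ commutes with the group, and $\langle B,(\mathrm{Id}+\mathcal C_0)^{-1}B\rangle=m_{\mathrm{eff}}$. Thus
$$B=B_0+\sum_iw_i\sqrt{c_i}F_i\qquad\text{with }\|B_0\|_F^2+|w|^2=m_{\mathrm{eff}} .$$
Set
$$\Sigma=\tfrac12\Big(I+\sum_ic_iF_i^2\Big),\qquad M_i=\tfrac12\sqrt{c_i}\,\Sigma^{-1/2}F_i\Sigma^{-1/2}.$$
Then $\Sigma$ is invariant, $\operatorname{tr}\Sigma\le T$, $\Sigma^{-1}\preceq2I$ and $\sum_ic_iF_i^2\preceq2\Sigma$. It follows that $(M_i)$ is admissible. Multiplying the decomposition of $B$ on both sides by $\Sigma^{-1/2}$ gives $\Lambda\le2\sqrt{m_{\mathrm{eff}}}$. Now apply Theorem 1. ∎

*Proof of Corollary 2.* (a) Periodic extension shows that cyclically invariant noise is stationary. For the cyclic group, write $K=\sum_\xi K_\xi$, where a unit shift multiplies the complex matrix $K_\xi$ by $e^{2\pi i\xi/T}$. The nonzero eigenvalues of $\mathcal S$ are the nonzero values of $\|K_\xi\|_F^2$. Cauchy–Schwarz, and the choice $c_\xi\propto\|K_\xi\|_F$, give
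$$\frac1{\sqrt{2T}}\sum_\xi\|K_\xi\|_F\le e(K)\le\frac1{\sqrt T}\sum_\xi\|K_\xi\|_F .\tag{A.8}$$
Since $B_{t,t+d}=\chi_d(t)/n$, the right side equals $W/n$ for $K=B$. Apply Corollary 1.

(b) Let $\nu$ be regular and stationary with $v(\nu)\le1$, and let $S=D\nu/\nu$. Extend $\varepsilon$ to a stationary sequence. For $1\le d<T$, put $V_t=\cos((\varepsilon_t-\varepsilon_{t+d})/2)$. Its mean $\kappa$ does not depend on $t$, and $\kappa\ge1/2$ because $\cos x\ge1-x^2/2$. For $1\le t\le T-d$, integration by parts gives
$$\mathbb E[SV_t]=\mathbb E[DV_t]=-\frac\kappa{4n}(1-\chi_d(t)).$$

By the spectral theorem for the shift, $t\mapsto\mathbb E[SV_t]$ is the Fourier transform of a complex measure of total mass at most $\mathcal I(\nu)^{1/2}$. Any exponential $e^{itx}$, cut off to an interval in $\mathbb Z_T$, has $\|\cdot\|_A\le C\log T$. The values of $\chi_d$ at $t>T-d$ are treated in the same way, using the lag $T-d$. Taking the infimum over $\nu$, we obtain
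$$W\le\sum_d\|\chi_d\|_A\le CL(1+n\lambda)\log T .$$
If $n\lambda\ge1$, the claim follows from Theorem 2. Otherwise $W\le2CL\log T$, and it follows from $R_\gamma\le1/2$.

(c) Choose $j$ uniformly from $\{1,\dots,k\}$, and replace $Y_t$ by zero outside $j<t\le j+T-k$. The signal is unchanged. If the same noise segment were placed at a uniform offset in $\mathbb Z_T$, its law would be cyclically invariant with $v\le1$. The actual noise law is at most $T/k$ times that law. Hence $R_\gamma^{\mathrm{stat}}\le R^{\mathrm{cyc}}_{\gamma k/T}$, and Theorem 2 completes the proof. ∎

*Proof of Corollary 3.* Here $B=(I+P)/2$, where $P$ is the reversal. An invariant $\Sigma$ with $\operatorname{tr}\Sigma\le T$ is circulant, with eigenvalues $f(j)=f(-j)$ that sum to at most $T$. In the Fourier basis, for $2j\ne0$, the $(-j,j)$ entry of $K=\Sigma^{-1/2}B\Sigma^{-1/2}$ has modulus $1/(2f(j))$. Each $K_\xi$ contains at most two of these entries. So
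$$\sum_\xi\|K_\xi\|_F\ge\sum_{2j\ne0}\frac1{4f(j)}\ge\frac{(T-2)^2}{4T}.$$
By (A.7) and (A.8), $\Lambda\ge c\sqrt T$. White Gaussian noise gives $\lambda\le\sqrt{m/2}$. Theorems 1 and 2 now give the rate.

Unbiasedness implies $\operatorname{tr}(QB)=1$. The range of $B$ has an orthonormal basis $e_j(t)\propto\cos(2\pi j(t-\frac12)/T)$, $0\le j<T/2$. Hence $e_j'Qe_j\ge2/T$ for some $j$. Take
$$\varepsilon_t=\sqrt2\cos\big(2\pi j(t-\tfrac12)/T+\psi\big),$$
with $\psi$ uniform on $[0,2\pi)$. This noise is cyclically invariant with unit variance. By unbiasedness, $\varepsilon'Q\varepsilon$ has mean zero, so it equals $b\cos(2\psi+\psi_0)$ for some $b\ge0$ and $\psi_0$. Its value at $\psi=0$ is at least $2$, so $b\ge2$. It is therefore at least $1$ with probability at least $1/3$. ∎

## References

Benjamini, Y. and Yu, B. (2013). The shuffle estimator for explainable variance in fMRI experiments. *Ann. Appl. Stat.* **7** 2007–2033.

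Dobriban, E. (2022). Consistency of invariance-based randomization tests. *Ann. Statist.* **50**.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19**.

El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory* **68**.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* **176**.

Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* **39**.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35**.

Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Ann. Statist.* **37**.

Lage-Castellanos, A., Valente, G., Formisano, E. and De Martino, F. (2019). Methods for computing the maximum performance of computational models of fMRI responses. *PLoS Comput. Biol.* **15**.

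Maier, A., Gruaz, L., Schrimpf, M. and Brea, J. (2026). Accuracy of noise ceiling estimators for brain scores. arXiv:2611.32792.

McKean, H. P. (1966). Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas. *Arch. Ration. Mech. Anal.* **21**.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Rudin, W. (1959). Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.* **10**.

Sahani, M. and Linden, J. F. (2003). How linear are auditory cortical responses? *Adv. Neural Inf. Process. Syst.* **15**.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6**.

Toulis, P. (2019). Asymptotic validity and finite-sample properties of approximate randomization tests. arXiv:1908.04218.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**.

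Zhang, Y., Ekvall, K. O. and Molstad, A. J. (2024). Fast and reliable confidence intervals for a variance component. arXiv:2404.15060.
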